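# Exceptional samples and the entropy threshold for the normalized empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathfrak F$ be a countable class of measurable functions bounded by 1, let $P_n$ be the empirical measure of an i.i.d. sample from $P$, and let $\nu_n:=n^{1/2}(P_n-P)$. Suppose that the $L^1(P_n)$ entropy of $\mathfrak F$ is $O(\delta^{-\alpha})$ except on a set of samples of probability $O(\exp(-cn^a))$, $0<a\le 1$. We show that this hypothesis forces exponential bounds for $\sup_{\mathfrak F}|\nu_n(f)|$, uniform in $n$, if and only if $\alpha<\max(1,2a)$. More generally, we allow any nonincreasing entropy bound and exceptional probabilities $e^{-\lambda(n)}$, where $\lambda(x)/x$ is nonincreasing and $\lambda(x)/x^\gamma$ is nondecreasing for some $\gamma>0$. We find the largest possible order of $E\sup_{\mathfrak F}|\nu_n(f)|$ for every $n$, and an integral test which decides whether the hypothesis implies the central limit theorem.

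*Key words and phrases:* empirical measure, random entropy, exponential bounds, shattering.

2020 *Mathematics Subject Classification:* Primary 60F17; Secondary 60E15, 60F10.

## § 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent random variables with law $P$ on a measurable space $(X,\mathfrak A)$. Throughout, $\mathfrak F$ is a countable class of measurable functions from $X$ to $[-1,1]$. We write $Pf:=\int f\,dP$ and
$$P_n:=n^{-1}\sum_{i\le n}\delta_{\xi_i},\qquad \nu_n:=n^{1/2}(P_n-P),\qquad \|\nu_n\|:=\sup_{f\in\mathfrak F}|\nu_n(f)|.$$

**DEFINITION.** $N(\delta,P_n)$ is the least $m$ for which there are $f_1,\dots,f_m\in\mathfrak F$ with $\min_iP_n|f-f_i|<\delta$ for all $f\in\mathfrak F$. Such functions form a *$\delta$-net*, and $\log N(\delta,P_n)$ is the *$L^1(P_n)$ entropy* of $\mathfrak F$.

Yukich [13] proved two exponential bounds from an entropy estimate $C\delta^{-\alpha}$. In his Theorem 1 the estimate is in $L^2$, holds for every sample, and has $\alpha<2$. The conclusion is
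$$\Pr\{\|\nu_n\|>M\}\le 8\exp(-M^2/5)\qquad\text{for all } n\ge1,\ M\ge M_0. \tag{1}$$
In his Theorem 3 the estimate is in $L^1$ and may fail with probability $p_n\downarrow0$. He then requires $\alpha<1$, and obtains (1) for large $n$ with an additional term $4p_n/3$.

The loss in the exponent is caused by the exceptional samples. If the $L^1$ estimate holds for every sample, it bounds the shattering dimension, and the theorem of Rudelson and Vershynin [8, Theorem 1.2] again allows every $\alpha<2$. If it holds only with high probability, the classical random entropy method (see [5], [13]) passes through the inequality $P_n|f-g|^2\le2P_n|f-g|$, which doubles the exponent. This suggests the question studied here: *how rare must the exceptional samples be for a given entropy bound to suffice?* We know of no earlier result between the two extremes. Distribution-free bounds, including the recent optimal-scale bound of [2], do not see $p_n$.

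For $p_n=\exp(-n^a)$, $0<a\le1$, the critical exponent turns out to be $\max(1,2a)$. It stays at 1 until $p_n$ reaches $\exp(-n^{1/2})$, and then rises linearly in $a$. When $p_n=e^{-n}$, the exceptional samples cost nothing. This is a special case of Theorems 1 and 2, which give matching upper and lower bounds for every $n$ and every nonincreasing entropy bound, under the growth condition (2) on $\log(1/p_n)$.

The results are stated in § 2. In § 3 we adapt the method of [7] and [8] to a fixed law. The upper bound is proved in § 4 and the lower bound in § 5. In § 6 we treat two variations for power entropy bounds: the estimate is assumed only down to radii of order $n^{-1/2}$, as in [13], or no rate is assumed for $p_n$.

## § 2. Exponential bounds: the main theorems

Let $H:(0,1]\to[1,\infty)$ be any nonincreasing function. Let $\lambda:(0,\infty)\to(0,\infty)$ satisfy, for some $0<\gamma\le1$,
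$$\lambda(1)=1,\qquad b^\gamma\lambda(x)\le\lambda(bx)\le b\lambda(x)\quad(b\ge1,\ x>0). \tag{2}$$
Then $\lambda$ has an inverse $\Lambda$, and $b\Lambda(y)\le\Lambda(by)\le b^{1/\gamma}\Lambda(y)$ for $b\ge1$.

Our hypothesis is that, for some $C\ge1$ and every $n$, there is an event $A_n$ such that
$$p_n:=\Pr(A_n)\le Ce^{-\lambda(n)/C},\qquad \log N(\delta,P_n)\le CH(\delta)\ \text{ off } A_n,\ \text{ for all }0<\delta\le1. \tag{3}$$

**DEFINITION.** For $0<\delta\le\varepsilon\le1$ let
$$T(\delta,\varepsilon):=\frac{\varepsilon}{H(\varepsilon)}\,\Lambda\Big(H(\varepsilon)\log\frac{e\varepsilon}{\delta}\Big),\qquad \tau(\delta):=\min\Big\{1,\ \inf_{\delta\le\varepsilon\le1}T(\delta,\varepsilon)\Big\},$$
$$D(\delta):=\frac{\tau(\delta)H(\delta)}{\delta},\qquad J_n:=\int_0^1\min\{n,D(\delta)\}^{1/2}\,d\delta,\qquad J:=\int_0^1D(\delta)^{1/2}\,d\delta .$$

The function $D$ is nonincreasing (Fact 4.1), and
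$$H(\delta)\le D(\delta)\le\min\{H(\delta)/\delta,\ \Lambda(H(\delta))\}. \tag{4}$$
The second inequality is an equality if $\varepsilon\Lambda(H(\varepsilon))/H(\varepsilon)$ is nondecreasing. Note that $\Lambda(H(\delta))$ is the sample size at which $e^{-\lambda(n)}$ falls to $e^{-H(\delta)}$.

**THEOREM 1.** *Assume (2) and (3). There is a constant $K=K(C,\gamma)$ such that for all $n\ge1$ and $M>0$,*
$$E\|\nu_n\|\le KJ_n,\qquad \Pr\{\|\nu_n\|>KJ_n+M\}\le\exp(-M^2/2).$$
*If $J<\infty$, then $\mathfrak F$ is a $P$-Donsker class.*

*Remark.* When $J<\infty$ this gives (1) with $M_0=3KJ$. No term $p_n$ remains in the conclusion.

**THEOREM 2.** *For every $H$ as above and every $\lambda$ satisfying (2), there is a class $\mathfrak F$ on $[0,1]$, with $P$ Lebesgue measure, which satisfies (3) with $C=42/\gamma$ and $p_n\le e^{-\lambda(n)}$, and for which*
$$E\|\nu_n\|\ge J_n/K(\gamma)\qquad\text{for all } n\ge1.$$
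*If $J=\infty$, then $\|\nu_n\|\to\infty$ in probability. If $\lambda(x)=x$, the events $A_n$ may be taken empty.*

Thus $J<\infty$ is necessary and sufficient for (3), with an arbitrary constant $C$, to imply (1). The same test decides whether (3) implies the Donsker property.

**COROLLARY 3.** *Let $H(\delta)=\delta^{-\alpha}$ and $\lambda(x)=x^a$, where $\alpha>0$ and $0<a\le1$. Put $\beta:=\min(1+\alpha,\alpha/a)$. The largest possible order of $E\|\nu_n\|$ under (3) is*
$$\begin{cases}1&\text{if }\alpha<\max(1,2a),\\ \log(en)&\text{if }\alpha=\max(1,2a),\\ n^{1/2-1/\beta}&\text{if }\alpha>\max(1,2a).\end{cases}$$

*Proof.* Here $T(\delta,\varepsilon)=\varepsilon^{1+\alpha-\alpha/a}\log^{1/a}(e\varepsilon/\delta)$. Hence $\tau(\delta)=\min(1,\delta^{1+\alpha-\alpha/a})$ and $D(\delta)=\delta^{-\beta}$. The three cases are $\beta<2$, $\beta=2$ and $\beta>2$. ∎

**EXAMPLE 2.1.** If $\lambda(x)=x$, then $D=H$ by (4). So $\int_0^1H^{1/2}<\infty$ suffices for an $L^1$ entropy bound which fails with exponentially small probability under the single law $P$. By the last assertion of Theorem 2, smaller values of $p_n$ bring no further gain.

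**EXAMPLE 2.2.** Let $H(\delta)=\max\{1,\delta^{-1}\log^{-b}(e/\delta)\}$ with $b\ge0$, and let $\lambda(x)=x^a$. If $a<1/2$, then $\tau$ is bounded below, and $J<\infty$ exactly when $b>2$. If $a=1/2$, then $D=H^2$, and $J<\infty$ exactly when $b>1$. If $a>1/2$, then $J<\infty$ for all $b$.

**EXAMPLE 2.3.** For irregular $H$, the right side of (4) gives the wrong test. Let $\lambda(x)=x^a$ with $1/2\le a<1$. Put $\varepsilon_i:=2^{-i^2}$ and $H:=\varepsilon_i^{-2a}$ on $(\varepsilon_{i+1},\varepsilon_i]$. On this interval the right side of (4) equals $\varepsilon_i^{-2}$, so its square root is not integrable over $(0,1]$. However, for $i\ge1$ the choice $\varepsilon=2\varepsilon_i$ gives
$$\tau(\delta)\le2\varepsilon_i\,\varepsilon_{i-1}^{2a-2}\log^{1/a}(2e\varepsilon_i/\delta).$$
The interval therefore contributes $O((\varepsilon_i/\varepsilon_{i-1})^{1-a})$ to $J$, and $J<\infty$.

## § 3. Entropy and shattered subsamples

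In this section $K$ denotes absolute constants.

**DEFINITION.** A class *$t$-shatters* $(x_i)_{i\in I}$, with levels $(a_i)_{i\in I}$, if for each $I'\subset I$ it contains an $f$ with $f(x_i)\ge a_i+t$ on $I'$ and $f(x_i)\le a_i$ on $I\setminus I'$. Let $V_m(t)$ be the greatest length of a subsequence of $\xi_1,\dots,\xi_m$ which is $t$-shattered by $\mathfrak F$, and put
$$S_d:=\int_0^2\sum_{m\ge1}m^{-3/2}\Pr\{V_m(t)\ge d\}\,dt,\qquad d=1,2,\dots$$

Shattering of random samples was used to measure the size of a class by Talagrand [9], [10]. Lemma 3.1 and the counting of patterns in Lemma 3.2 are versions of arguments of Mendelson and Vershynin [7] and Rudelson and Vershynin [8, § 3]. The gluing step in that count goes back to [1]. We need to keep track of how frequent the shattered sets are, as well as how large.

Fix a sample $x_1,\dots,x_n$ and $L\in\{1,2,\dots,\infty\}$. Let $\mathfrak K_L(t)$ be the family of sets $I\subset\{1,\dots,n\}$, including the empty set, such that $|I|\le L$ and $\mathfrak F$ $t$-shatters $(x_i)_{i\in I}$. Put
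$$Z_L(s,t):=\sum_{I\in\mathfrak K_L(t)}(s/n)^{|I|}.$$
Fix also a finite $\mathfrak G\subset\mathfrak F$ with $|\mathfrak G|\le2^L$. For a partition $\Pi$ of $\mathfrak G$, let $\Delta(\Pi,t)$ be the maximum of $P_n\{|f-g|>t\}$ over $f,g$ in a common cell. Put
$$W(s,t):=\min_\Pi\{\log|\Pi|+s\Delta(\Pi,t)\}.$$
This function is nondecreasing in $s$ and in $\mathfrak G$, and nonincreasing in $t$. Moreover,
$$W(s,t)\le\min(s,\log|\mathfrak G|)\,1_{\{t<2\}}. \tag{5}$$
Finally, let $R:=64$ and $\eta:=2^{-25}$, and for $w\ge0$ write
$$\langle w\rangle:=\int_0^\infty\!\!\int_0^\infty w(s,t)\,s^{-3/2}\,ds\,dt .$$

**LEMMA 3.1.** *Let $Y,Y'$ be i.i.d. real random variables with*
$$\Pr\{|Y-Y'|>R\}>(\eta/8)\Pr\{|Y-Y'|>1\}.$$
*Then $\Pr\{Y\le j\}^{1/2}+\Pr\{Y\ge j+1\}^{1/2}>1$ for some integer $j$.*

*Proof.* Suppose not. Let $q_j:=\Pr\{Y\ge j\}$ and let $y$ be a median of $Y$. Then $q_{j+1}^{1/2}\le1-\Pr\{Y\le j\}\le q_j$, so $q_{j+1}\le q_j/2$ for $j>y$. Starting from the least integer above $y+1$, we obtain
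$$\Pr\{Y>y+32\}\le2^{-30}\Pr\{Y>y+1\}.$$
The same argument applies to $-Y$. Hence
$$\Pr\{|Y-Y'|>64\}\le2^{-29}\Pr\{|Y-y|>1\}\le2^{-28}\Pr\{|Y-Y'|>1\},$$
a contradiction. ∎

**LEMMA 3.2.** *The functions $w=W$ and $z=\log Z_L$ satisfy, for all $s,t>0$,*
$$w(s,2t)\le2w(s,Rt)+3w(\eta s,t/R)+15z(50R^2s,t/R). \tag{6}$$

*Proof.* Let $u:=t/R$. Take partitions $\Pi_1,\Pi_2$ attaining $W(s,Rt)$ and $W(\eta s,u)$, and put
$$\Delta_1:=\Delta(\Pi_1,Rt),\quad \Delta_2:=\Delta(\Pi_2,u),\quad h:=\eta s\Delta_2+5\log Z_L(50R^2s,u),\quad \theta:=h/s.$$
Consider a cell of their common refinement and fix $f_0$ in it. For $f$ in the cell, let $\tilde f$ be $f-f_0$ truncated to $[-Rt,Rt]$. Then
$$P_n\{\tilde f\ne f-f_0\}\le\Delta_1,\qquad P_n\{|\tilde f-\tilde g|>u\}\le\Delta_2\le\theta/\eta .$$
A sequence $u$-shattered by the truncated functions is $u$-shattered by $\mathfrak G$. In particular its length is at most $L$.

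Let $\mathfrak T$ be a maximal subset of the cell such that $P_n\{|\tilde f-\tilde g|>t\}>\theta$ for all distinct $f,g\in\mathfrak T$. We claim that $|\mathfrak T|\le e^h$. Granting this, maximality divides the cell into at most $e^h$ parts, within each of which $P_n\{|f-g|>2t\}\le2\theta+2\Delta_1$. Thus
$$W(s,2t)\le\log|\Pi_1|+\log|\Pi_2|+3h+2s\Delta_1,$$
which implies (6).

Suppose then that $|\mathfrak T|>e^h$. Two members of $\mathfrak T$ provide more than $n\theta$ singletons in $\mathfrak K_L(u)$. So $\theta<1$ and $h>5\log(1+h)$, whence $s>h>4$. Discard functions until $|\mathfrak T|=\lceil e^h\rceil$. There are now at most $2e^{2h}$ pairs.

Draw $m:=\lceil24s\rceil\le25s$ indices independently and uniformly from $\{1,\dots,n\}$, and call the corresponding points $y_1,\dots,y_m$. For a given pair, Chernoff's bounds show that each of the inequalities
$$\#\{i:|\tilde f-\tilde g|(y_i)>t\}\ge m\theta/2,\qquad \#\{i:|\tilde f-\tilde g|(y_i)>u\}\le2m\theta/\eta \tag{7}$$
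fails with probability at most $e^{-m\theta/8}\le e^{-3h}$. So (7) holds for all pairs with probability at least $1-4e^{-h}>1/2$.

A *pattern* of a nonempty $\mathfrak T'\subset\mathfrak T$ is a set $I\subset\{1,\dots,m\}$, possibly empty, together with integers $(j_i)_{i\in I}$, such that the truncations of $\mathfrak T'$ $u$-shatter $(y_i)_{i\in I}$ with levels $j_iu$. We show by induction that, when (7) holds for all pairs, $\mathfrak T'$ has at least $|\mathfrak T'|^{1/2}$ patterns.

This is clear for singletons. Otherwise, sum (7) over the pairs in $\mathfrak T'$. We find an $i$ such that Lemma 3.1 applies to $Y=\tilde f(y_i)/u$, with $f$ uniform on $\mathfrak T'$. For some integer $j$, the classes
$$\mathfrak T_-:=\{f\in\mathfrak T':\tilde f(y_i)\le ju\},\qquad \mathfrak T_+:=\{f\in\mathfrak T':\tilde f(y_i)\ge(j+1)u\}$$
therefore satisfy $|\mathfrak T_-|^{1/2}+|\mathfrak T_+|^{1/2}>|\mathfrak T'|^{1/2}$. In particular both are nonempty. A pattern of either class is a pattern of $\mathfrak T'$. A pattern of both cannot involve $i$, and adjoining $i$ with the integer $j$ turns it into a pattern of $\mathfrak T'$ which belongs to neither. So $\mathfrak T'$ has at least as many patterns as the sum of the two counts. This completes the induction.

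The expected number of patterns of $\mathfrak T$ is thus at least $e^{h/2}/2$. On the other hand, each $j_i$ has at most $2R^2$ possible values, and a shattered sequence has no repeated point. The expected number is therefore at most
$$\sum_{I\in\mathfrak K_L(u)}(2R^2m/n)^{|I|}\le Z_L(50R^2s,u)\le e^{h/5}.$$
These estimates are incompatible with $h>4$. ∎

**FACT 3.3.** *If $w,z\ge0$ satisfy (6) and $\langle w\rangle<\infty$, then $\langle w\rangle\le K\langle z\rangle$.*

Indeed, replacing $(s,t)$ by $(as,bt)$ multiplies $\langle w\rangle$ by $a^{1/2}/b$, and $2/R+3R\eta^{1/2}<1/4$.

Let $N_2(\varepsilon,\mathfrak G)$ be the largest number of members of $\mathfrak G$ whose mutual $L^2(P_n)$ distances exceed $\varepsilon$.

**LEMMA 3.4.** *For $0<r\le2$,*
$$\int_0^r(\log N_2(\varepsilon,\mathfrak G))^{1/2}\,d\varepsilon\le r+\big\langle W\,1_{\{t\le r\sqrt s\}}\big\rangle .$$

*Proof.* Write $\phi(\varepsilon)$ for the integrand. Let $t_j:=2^{-j}$ and
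$$\Phi(y):=\sum_{j\ge0}W(4t_j^2/y^2,t_j).$$
For $|x|\le2$ we have $x^2\le\sum_j4t_j^21_{\{|x|>t_j\}}$. So the common refinement of the optimal partitions has at most $e^{\Phi(y)}$ cells, each of squared $L^2(P_n)$ diameter at most $y^2\Phi(y)$.

Consequently $\varepsilon^2>y^2\Phi(y)$ implies $\phi(\varepsilon)^2\le\Phi(y)<\varepsilon^2/y^2$. It follows that
$$\int_0^r2\varepsilon y^{-2}1_{\{\varepsilon\le y\phi(\varepsilon)\}}\,d\varepsilon\le\Phi(y).$$
Integrating over $0<y\le r$ gives
$$2\int_0^r\Big(\phi(\varepsilon)-\frac\varepsilon r\Big)d\varepsilon\le\int_0^r\Phi(y)\,dy=\sum_{j\ge0}t_j\int_{4t_j^2/r^2}^\infty W(s,t_j)s^{-3/2}\,ds.$$
It remains to use $t_jW(s,t_j)\le2\int_{t_j/2}^{t_j}W(s,t)\,dt$. ∎

Let $\mathcal R_n:=E_\sigma\sup_{\mathfrak F}|n^{-1/2}\sum_i\sigma_if(x_i)|$, where the $\sigma_i$ are independent random signs. Since $W(s,2t)\le W(50R^2s,t/R)$, inequality (6) also holds for $w=W$ and $z=\min(W,\log Z_L)$. Combine Dudley's entropy bound [12, Corollary 2.2.8], Lemma 3.4 with $r=2$, (5), and Fact 3.3. We conclude that *if $\mathfrak G$ is a $\delta$-net with $|\mathfrak G|\le2^L$, then*
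$$\mathcal R_n\le n^{1/2}\delta+K\big(1+\langle\min(W,\log Z_L)\rangle\big). \tag{8}$$
For the random sample $x_i=\xi_i$, symmetrization [12, Lemma 2.3.1] gives $E\|\nu_n\|\le2E\mathcal R_n$.

**LEMMA 3.5.** *Let $z_L(s,t):=\sup_nE\log Z_L(s,t)$. Then $z_L=0$ for $t>2$, and*
$$z_L(s,t)\le\min(s,1)+2\int_1^{\max(s,1)}E\min(V_{\lceil x\rceil}(t),L)\,\frac{dx}x. \tag{9}$$
*Consequently $\langle z_L\rangle\le K(1+\sum_{d\le L}S_d)$.*

*Proof.* No point is $t$-shattered when $t>2$. Always $Z_L\le(1+s/n)^n\le e^s$, which settles $s\le1$.

For a fixed sample, $s\,\partial_s\log Z_L$ is the mean size of a random $I\in\mathfrak K_L(t)$ chosen with probability proportional to $(s/n)^{|I|}$. The family $\mathfrak K_L(t)$ is closed under taking subsets. Hence, given $I\cap\{1,\dots,i-1\}$, the probability that $i\in I$ is at most $q:=s/(n+s)$. We may therefore couple $I$ inside a set which contains each index independently with probability $q$. (This is the usual domination of a hard-core measure by a product measure.)

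Averaging over the sample, we get
$$E[s\,\partial_s\log Z_L]\le E\min(V_B(t),L),$$
where $B$ is binomial with mean at most $s$ and independent of the $\xi_i$. Cut $B$ points into at most $1+B/s$ blocks of length at most $\lceil s\rceil$. Since a shattered sequence meets each block in a shattered sequence, the right side is at most $2E\min(V_{\lceil s\rceil}(t),L)$. This proves (9).

The last assertion follows from Fubini's theorem and $E\min(V,L)=\sum_{d\le L}\Pr\{V\ge d\}$. ∎

## § 4. Proof of Theorem 1

A shattered set in a large sample can be carried into a much smaller sample, where it has more weight and violates the entropy bound. Thus $p_k$ restricts the shattering in typical samples of size larger than $k$. In this section $K$ depends only on $C$ and $\gamma$. Put
$$\delta_j:=2^{-j},\qquad h_j:=H(\delta_j),\qquad \tau_j:=\tau(\delta_j),\qquad D_j:=D(\delta_j)\qquad(j\ge0).$$

**FACT 4.1.** *We have $\delta\le\tau(\delta)\le1$. The functions $\tau(\delta)/\delta$ and $D(\delta)$ are nonincreasing. For $i\le j$ we have $\tau_j\le(1+j-i)^{1/\gamma}\tau_i$. Finally,*
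$$J_n\le\sum_{j\ge0}\delta_j\min(n,D_j)^{1/2}\le2J_n. \tag{10}$$

*Proof.* The first assertion follows from $\Lambda(y)\ge y$ for $y\ge1$. Let $\delta'<\delta$. If $\varepsilon\ge\delta$, then $T(\delta',\varepsilon)\ge T(\delta,\varepsilon)$. If $\delta'\le\varepsilon<\delta$, then
$$T(\delta',\varepsilon)/\delta'\ge\Lambda(H(\varepsilon))/H(\varepsilon)\ge\Lambda(H(\delta))/H(\delta)=T(\delta,\delta)/\delta .$$
This proves the monotonicity, and (10) follows. For the comparison of $\tau_j$ and $\tau_i$, use $\log(e\varepsilon/\delta_j)\le(1+j-i)\log(e\varepsilon/\delta_i)$ for $\varepsilon\ge\delta_i$. ∎

**LEMMA 4.2.** *Let $1\le h\le k\le m$ be integers.*

(a) *If $V_k(t)\ge h$ and $\varepsilon\le th/(8k)$, then $\log N(\varepsilon,P_k)\ge h/8$.*

(b) $\Pr\{V_m(t)\ge h\}\le(em/k)^h\Pr\{V_k(t)\ge h\}$.

*Proof.* (a) By Hoeffding's inequality, a Hamming ball of radius $h/4$ in $\{0,1\}^h$ has at most $2^he^{-h/8}$ points. So there are at least $e^{h/8}$ words at mutual distances greater than $h/4$. The corresponding functions are more than $th/(4k)$ apart in $L^1(P_k)$.

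(b) A uniformly chosen $k$-subset of $\{1,\dots,m\}$ contains a given $h$-subset with probability $\binom kh/\binom mh\ge(k/em)^h$. ∎

**LEMMA 4.3.** *Assume (2) and (3). If $0<\delta\le1$ and $d>8CH(\delta)$, then $S_d\le K(\delta\tau(\delta)/d)^{1/2}$.*

*Proof.* Put $c:=1/(18C^2)$. We first show that for all $\varepsilon\in[\delta,1]$, $t\in(0,2]$ and $m\ge1$,
$$\Pr\{V_m(t)\ge d\}\le K\,\frac{m\varepsilon}{dt}\exp\Big(-c\,\frac{\lambda(tH(\varepsilon)/\varepsilon)}{H(\varepsilon)}\Big). \tag{11}$$
If $t<8\varepsilon$, this is trivial, since the left side is at most $m/d$ and the exponential is at least $e^{-8c}$. Otherwise let
$$h:=\lfloor8CH(\varepsilon)\rfloor+1,\qquad k:=\lfloor th/(8\varepsilon)\rfloor .$$
Then $9\le h\le\min(d,k)$, $h\le9CH(\varepsilon)$, and $k\ge th/(16\varepsilon)\ge tH(\varepsilon)/(2\varepsilon)$.

By Lemma 4.2(a), $\{V_k(t)\ge h\}\subset A_k$. We deduce that, for all $m$,
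$$\Pr\{V_m(t)\ge h\}\le K(m/k)\exp(-\lambda(k)/(Ch)). \tag{12}$$
For $m\ge k$, bound the probability by its $h$th root and use Lemma 4.2(b). For $1\le m\le k$, bound it by $p_k$, and note that $p_k\le Kk^{-1}e^{-\lambda(k)/(2C)}$ because $\lambda(k)\ge k^\gamma$.

Now retain each of $\xi_1,\dots,\xi_m$ independently with probability $\min(1,2h/d)$. By Chebyshev's inequality, at least $h$ of any $d$ given points survive with probability at least $1/2$. The expected total number of survivors is at most $2hm/d$, and the right side of (12) is linear in $m$. Therefore
$$\Pr\{V_m(t)\ge d\}\le K\frac{mh}{dk}\exp(-\lambda(k)/(Ch)).$$
The bounds on $h$ and $k$, together with $\lambda(x/2)\ge\lambda(x)/2$, give (11).

Next let $b:=t/(2\tau(\delta))$. We claim that
$$\Pr\{V_m(t)\ge d\}\le K\frac{m\delta}{dt}\exp(-cb^\gamma). \tag{13}$$
If $cb^\gamma\le1$, take $\varepsilon=\delta$ in (11). If $cb^\gamma>1$, then $b>1$ and $\tau(\delta)<1$, so there is an $\varepsilon$ with $T(\delta,\varepsilon)\le2\tau(\delta)$. For this $\varepsilon$, (2) gives
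$$\lambda(tH(\varepsilon)/\varepsilon)\ge b^\gamma H(\varepsilon)\log(e\varepsilon/\delta).$$
Since $\varepsilon(e\varepsilon/\delta)^{-cb^\gamma}\le\delta e^{-cb^\gamma}$, (13) follows from (11).

Finally, $\sum_mm^{-3/2}\min(1,xm)\le Kx^{1/2}$ for $x>0$. Hence
$$S_d\le K\Big(\frac\delta d\Big)^{1/2}\int_0^2t^{-1/2}\exp\Big(-\frac c2\Big(\frac t{2\tau(\delta)}\Big)^\gamma\Big)dt\le K\Big(\frac{\delta\tau(\delta)}d\Big)^{1/2}.\qquad∎$$

*Proof of Theorem 1.* Since $V_m\le m$, we always have $S_d\le6d^{-1/2}$. We use this for $d\le8Ch_0$. For $8Ch_{j-1}<d\le8Ch_j$, Lemma 4.3 and $\tau_{j-1}\le2\tau_j$ give $S_d\le K(\delta_j\tau_j/d)^{1/2}$. Summing,
$$\sum_{d\le8Ch_k}S_d\le K\sum_{j\le k}\delta_jD_j^{1/2}\qquad(k\ge0). \tag{14}$$

Off $A_n$, apply (8) to a minimal $\delta_k$-net with $L=\lfloor8Ch_k\rfloor$. On $A_n$, use $\mathcal R_n\le n^{1/2}$ and $n^{1/2}p_n\le K$. Since $D_0\ge1$, Lemma 3.5 and (14) yield
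$$E\|\nu_n\|\le2n^{1/2}\delta_k+K\sum_{j\le k}\delta_jD_j^{1/2}.$$
Take the largest $k$ with $D_k\le n$, or let $k\to\infty$ if all $k$ qualify. By (10), $E\|\nu_n\|\le KJ_n$. If no $k$ qualifies, then $J_n=n^{1/2}$ and this bound is trivial.

Changing one observation changes $\|\nu_n\|$ by at most $2n^{-1/2}$. The bounded differences inequality [6] therefore gives, for either sign,
$$\Pr\{\pm(\|\nu_n\|-E\|\nu_n\|)>M\}\le\exp(-M^2/2). \tag{15}$$
This proves the exponential bound.

Suppose now that $J<\infty$. If $d>8Ch_k$ for every $k$, then $S_d=0$ by Lemma 4.3. So (14) gives $\sum_dS_d<\infty$, and hence $\langle z_\infty\rangle<\infty$.

Let finite classes $\mathfrak G_l$ increase to $\mathfrak F$, and let $w_l:=\sup_nEW$, with $W$ computed for $\mathfrak G_l$. The pair $w_l,z_\infty$ satisfies (6). By (5), Fact 3.3 and monotone convergence, $w:=\lim_l w_l$ has $\langle w\rangle<\infty$. Lemma 3.4 now gives
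$$\sup_nE\int_0^r(\log N_2(\varepsilon,\mathfrak F))^{1/2}d\varepsilon\le r+\big\langle w1_{\{t\le r\sqrt s\}}\big\rangle\longrightarrow0\qquad(r\to0).$$
By the law of large numbers, this also forces $\mathfrak F$ to be totally bounded in $L^2(P)$. A countable, uniformly bounded class which is totally bounded in $L^2(P)$ is $P$-Donsker if these random integrals tend to 0 in probability whenever $r=r_n\downarrow0$ [12, Theorem 2.11.1]. This completes the proof. ∎

## § 5. Proof of Theorem 2

We superimpose cubes of different heights, one for each doubling of $H$. The class is a weighted relative of the class of all subsets of a countable set studied in [4].

*The class.* Define $\mathcal I\subset\{0,1,\dots\}$ as follows. It contains 0, and the successor of $i\in\mathcal I$ is the least $j>i$ with $h_j\ge2h_i$, if there is one. For $j\in\mathcal I$ let
$$\mu_j:=\delta_j/(4\tau_j),\qquad d_j:=\lceil h_j\rceil .$$
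For $l\ge0$, group together those $j\in\mathcal I$ with $2^{-l-1}<\tau_j\le2^{-l}$. In this group $\delta_j\le2^{-l}$, so the $\mu_j$ have sum at most 1. We can thus choose intervals $B_j\subset[0,1]$ of length $\mu_j$ which are disjoint within each group. Cut $B_j$ into $d_j$ equal intervals $B_{jr}$.

With $\kappa:=\gamma/256$, let $\mathfrak F$ consist of the functions
$$f=\kappa\sum_{j\in\mathcal I}\tau_j\sum_{r\le d_j}\omega_{jr}1_{B_{jr}},$$
where $\omega_{jr}\in\{-1,0,1\}$ and only finitely many $\omega_{jr}$ are nonzero. Write $f^{>k}$ for the part of this sum with $j>k$, and put
$$g_k(x):=\max\{\tau_j: j\in\mathcal I,\ j>k,\ x\in B_j\},\qquad\max\emptyset:=0.$$
A point lies in at most one $B_j$ from each group. Hence $|f^{>k}|\le4\kappa g_k$, and likewise $|f|\le4\kappa\le1$.

*The lower bound.* Let $P(B)=q\le1/4$. The variable $Y=n^{1/2}\nu_n(1_B)$ has variance $v=nq(1-q)$ and $EY^4\le3v^2+v$. Hölder's inequality gives $E|Y|\ge v(3v+1)^{-1/2}$, so
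$$E|\nu_n(1_B)|\ge\tfrac38\,q\min(n,1/q)^{1/2}.$$
Since $P(B_{jr})\le1/(4D_j)$, it follows that
$$E\|\nu_n\|=\kappa\sum_{j\in\mathcal I}\tau_j\sum_rE|\nu_n(1_{B_{jr}})|\ge\frac{3\kappa}{32}\sum_{j\in\mathcal I}\delta_j\min(n,D_j)^{1/2}.$$

For any $j\ge0$, let $i$ be the largest member of $\mathcal I$ not exceeding $j$. Then $h_j<2h_i$, and Fact 4.1 gives
$$\delta_j\min(n,D_j)^{1/2}\le2^{(1+i-j)/2}(1+j-i)^{1/(2\gamma)}\,\delta_i\min(n,D_i)^{1/2}.$$
So the sum over all $j$ is at most $K(\gamma)$ times the sum over $\mathcal I$. By (10), $E\|\nu_n\|\ge J_n/K(\gamma)$. If $J=\infty$, then $J_n\to\infty$, and (15) shows that $\|\nu_n\|\to\infty$ in probability.

*The exceptional event.* Fix $n\ge1$ and $k\ge0$, and put
$$u:=n\delta_k/h_k,\qquad \ell:=\max(1,\lambda(n)/h_k),\qquad U_k:=\sum_{i\le n}\log(1+g_k(\xi_i)/u).$$
Let $\psi(y):=\frac12\gamma\ell\log(1+y/u)$. We claim that for $j>k$,
$$e^{\psi(\tau_j)}-1\le\ell\,(\tau_j/u)\,2^{(j-k)/2}. \tag{16}$$
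This is clear if $\ell=1$. Otherwise let $x:=\tau_j/u$. By (2),
$$\gamma\log(1+x)\le\min(x,x^\gamma)\le\lambda(nx)/\lambda(n).$$
Also $\tau_j\le T(\delta_j,\delta_k)$, which says precisely that $\lambda(nx)\le h_k\log(e2^{j-k})$. Hence $2\psi(\tau_j)\le\log(e2^{j-k})$. Now (16) follows from $e^\psi-1\le\psi e^\psi$ and $\psi(\tau_j)\le\ell x/2$.

By (16) and independence,
$$\log E\exp(\gamma\ell U_k/2)\le n\sum_{j\in\mathcal I,\ j>k}\mu_j(e^{\psi(\tau_j)}-1)\le\frac{\ell h_k}4\sum_{r\ge1}2^{-r/2}\le\ell h_k.$$
Therefore
$$\Pr\{U_k>8h_k/\gamma\}\le e^{-3\ell h_k}\le e^{-\lambda(n)}e^{-2h_k}.$$
Let $A_n$ be the union of these events over all $k\ge0$ with $k+1\in\mathcal I$. The successive values of $h_k$ are at least $1,2,4,\dots$, so $\Pr(A_n)\le e^{-\lambda(n)}$. If $\lambda(x)=x$, then $\tau_j=\delta_j$ and $U_k\le h_k$ for every sample, so $A_n$ is empty.

*The entropy bound.* Take a sample outside $A_n$ and $k\ge 0$ with $k+1\in\mathcal I$. Classify $f\in\mathfrak F$ by its coefficients $\omega_{jr}$ with $j\le k$, and by the values $f^{>k}(\xi_i)$ rounded toward zero to multiples of $4\kappa u$.

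There are at most $4h_k$ such coefficients. At $\xi_i$ there are at most $(1+g_k(\xi_i)/u)^2$ rounded values. So the logarithm of the number of cells is at most
$$4h_k\log3+2U_k\le21h_k/\gamma .$$
The rounding error is at most $4\kappa\min(g_k,u)\le8\kappa u\log(1+g_k/u)$. Each cell therefore has $L^1(P_n)$ diameter at most $16\kappa uU_k/n\le\delta_k/2$.

Given $\delta\in(\delta_{j+1},\delta_j]$, let $i$ be the largest member of $\mathcal I$ not exceeding $j$. If $i$ has a successor $k+1$, then $\delta_k/2<\delta$ and $h_k<2h_i\le2H(\delta)$. Hence $\log N(\delta,P_n)\le42H(\delta)/\gamma$. If $i$ has no successor, then $\log|\mathfrak F|\le4h_i\log3$, and the same bound holds. ∎

## § 6. Two variations of the main result

Theorem 3 of [13] assumes the entropy bound only for $P_{2n}$, at dyadic radii down to order $n^{-1/2}$. Since $P_{2n-1}\le2P_{2n}$, the restrictions to even sample sizes and dyadic radii affect only constants. The lower cutoff does affect the proof of Lemma 4.3. We show that it leaves the critical exponent unchanged. We do not claim that it preserves the integral test.

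**THEOREM 4.** *Let $\alpha>0$, $0<a\le1$ and $C\ge1$. Suppose that for each $n$, outside an event $A_n$ of probability at most $C\exp(-n^a/C)$,*
$$\log N(\delta,P_n)\le C\delta^{-\alpha}\qquad\text{for } Cn^{-1/2}\le\delta\le1.$$
*If $\alpha<\max(1,2a)$, there is a $K=K(\alpha,a,C)$ such that*
$$\Pr\{\|\nu_n\|>K+M\}\le\exp(-M^2/2)\qquad\text{for all } n\ge1,\ M>0.$$
*If $\alpha\ge\max(1,2a)$ and $C\ge42/a$, some class satisfies the hypothesis and has $\|\nu_n\|\to\infty$ in probability.*

*Proof.* The last assertion follows from Theorem 2 and the computation in Corollary 3. For the first, by (15) it suffices to bound $E\|\nu_n\|$ for $n\ge C^2$. Off $A_n$, let $\mathfrak G$ be a minimal $Cn^{-1/2}$-net. With $\rho:=\alpha/(1+\alpha)$, we have
$$W(s,t)\le K(s/t)^\rho\qquad(0<t\le2).$$
To see this, let $\delta:=(t/s)^{1/(1+\alpha)}$. If $Cn^{-1/2}\le\delta\le1$, partition $\mathfrak G$ by a minimal $\delta$-net; Markov's inequality gives $W\le C\delta^{-\alpha}+2s\delta/t$. For smaller $\delta$, partition $\mathfrak G$ into singletons. For $\delta>1$, use $W\le s$.

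From (8) we obtain
$$E\|\nu_n\|\le K+K\int_0^2\!\!\int_0^\infty\min\{(s/t)^\rho,\ z_\infty(s,t)\}\,s^{-3/2}\,ds\,dt. \tag{17}$$
If $\alpha<1$, then $\rho<1/2$, and the integral is bounded because $z_\infty\le s$. Otherwise we may enlarge $\alpha$ and assume $1<\alpha<2a$. Choose $b\in(\alpha/2,a)$ and put
$$\chi:=\frac{2b}{2b-1}<\frac\alpha{\alpha-1}.$$

For $0<t\le2$ and an integer $d\ge Kt^{-\chi}$, let $k:=\lfloor d^{1/b}\rfloor\ge d$ and $\varepsilon:=Ck^{-1/2}$. If $K$ is large enough, then
$$\varepsilon\le\min\{1,\ td/(8k)\},\qquad C\varepsilon^{-\alpha}<d/8.$$
Lemma 4.2 therefore gives, for all $m\ge1$,
$$\Pr\{V_m(t)\ge d\}\le(em)^d\Pr(A_k)\le C\exp\big(d\log(em)-d^{a/b}/K\big).$$
This is at most $Ce^{-d}$ once $d$ also exceeds a constant multiple of $(\log em)^{b/(a-b)}$. So for each fixed $\zeta\in(0,1/2)$ we have $EV_m(t)\le K_\zeta m^\zeta t^{-\chi}$. By (9), $z_\infty(s,t)\le K_\zeta s^\zeta t^{-\chi}$.

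Now $\zeta<1/2<\rho$. Split the inner integral in (17) at the point where $(s/t)^\rho=s^\zeta t^{-\chi}$. It is at most $K_\zeta t^{-\omega}$, where
$$\omega=\rho+\frac{(\chi-\rho)(\rho-1/2)}{\rho-\zeta}\ \longrightarrow\ \frac12+\frac{\chi(\alpha-1)}{2\alpha}<1\qquad(\zeta\to0).$$
For small $\zeta$ this is integrable over $0<t\le2$. ∎

The second variation explains why small values of $a$ play no part in Corollary 3: some decay of $p_n$ comes for free. For related concentration properties of random entropies of classes of sets, see [3].

**PROPOSITION 5.** *Let $\alpha>0$. Suppose that for all large $n$, on an event of probability at least $1/2$, $\log N(\delta,P_n)\le C\delta^{-\alpha}$ for all $0<\delta\le1$. Then (3) holds, with a larger constant, for $H(\delta)=\delta^{-\alpha}$ and $\lambda(x)=x^{\alpha/(1+\alpha)}$.*

*Proof.* Let $B\subset X^n$ be the set of good samples and $k:=n^{\alpha/(1+\alpha)}$. We use Talagrand's inequality for control by two points [11, Theorem 3.1.1]. It says that, outside a set of outer probability at most $2^{-k}P^n(B)^{-2}\le4\cdot2^{-k}$, a sample $x$ admits $y,z\in B$ with $x_i\in\{y_i,z_i\}$ for all but at most $k$ indices.

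For such an $x$, partition $\mathfrak F$ simultaneously by minimal $\delta/8$-nets for $y$ and for $z$. Within a cell, the matched indices contribute less than $\delta/2$ to the $L^1(P_n)$ distance. The other indices contribute at most $\delta/2$ if $4k\le n\delta$.

If $4k>n\delta$, refine the partition by cutting $[-1,1]$ into $\lceil4k/(n\delta)\rceil$ equal intervals at each unmatched index. These indices then contribute at most $\delta/2$, and the entropy increases by at most
$$k\log\frac{8k}{n\delta}\le\frac k\alpha\Big(\frac{8k}{n\delta}\Big)^\alpha=\frac{8^\alpha}\alpha\,\delta^{-\alpha}.$$
The finitely many remaining $n$ are absorbed by the constant in (3). ∎

Thus, if one assumes only $p_n\to0$, the largest possible order of $E\|\nu_n\|$ is given by Corollary 3 with $\beta=1+\alpha$ and critical exponent 1. In particular, the restriction $\alpha<1$ in Theorem 3 of [13] cannot be relaxed without a rate for $p_n$.
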